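# Chromatic Correlation Clustering: A Short Proof of the 2.5-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into colored clusters with as few disagreements as possible. Xiu et al. [13] showed that their LP-Clustering algorithm is a 2.5-approximation. The core of their proof is an inequality on triangles, established by a case analysis over the three edge colors. We give a short, self-contained proof for the same algorithm. The idea is to write that inequality as the sum of two easier ones, reflecting $2.5=2+\frac12$. The first is a charging argument, and the second comes down to the AM–GM inequality. The proof also shows that the LP cost of dissimilar pairs needs only the factor 2.

## 1 Introduction

In Correlation Clustering (CC), every pair of objects is labeled similar or dissimilar, and one seeks a partition that contradicts as few labels as possible. Bonchi et al. [5] extended this model to Chromatic Correlation Clustering (CCC), in which each similar pair carries a color and each cluster must be given one. Colors create a third kind of edge. From the viewpoint of a cluster of color $c$, an edge is *positive* if it has color $c$, *negative* if it joins a dissimilar pair, and *neutral* if it has another color. Pivot algorithms are usually analyzed one triangle at a time, and with three kinds of edges there are ten kinds of triangles.

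**Related work.** Ailon et al. [2] obtained a 2.5-approximation for CC by rounding a Linear Programming (LP) relaxation with random pivots, and reduced its analysis to polynomial inequalities on triangles. Their LP-based bounds were first conjectured from numerical evidence and then proved in a separate report [3]. Chawla et al. [6] reached 2.06 with nonlinear rounding functions.

For CCC, Anava et al. [4] gave an LP-based 4-approximation, Klodt et al. [9] a 3-approximation, and Xiu et al. [13] the 2.5-approximation studied here. Xiu et al. describe the proof of their key lemma as a nontrivial case analysis on the three edge colors and defer it to an appendix. Our comparison with their proof is based on their main text.

Better ratios have since been obtained with other algorithms. Fan et al. [8] achieve 2.15 by changing the rounding functions. They import four kinds of triangles from [6] and check the other six. A preprint of Shihab et al. [12], also built on [6], claims 2.06. Abbasi et al. [1] and Lee et al. [11] report $2+\varepsilon$ and 1.64, respectively, by approximately solving an exponential-size cluster LP.

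**Our contributions.** We reprove the theorem of Xiu et al., for their algorithm and against the LP value. The new step is to bound the disagreements on colored edges and those on negative edges *separately*, each against the LP cost of the whole triangle. After this split, each bound sees only two classes of edges.

- For disagreements on colored edges, neutral and negative edges play the same role. Only the number of positive edges matters.
- For disagreements on negative edges, neutral and positive edges play the same role. Only the number of negative edges matters.

Each remaining case is a computation of a line or two. We do not optimize any polynomial over the metric polytope, and we use no earlier result, not even the one-color theorem of [2].

The surrounding framework is not new. The reduction to color classes and the lower bound for neutral edges come from [13] (see also [8, Section 5.2]). The reduction to triangles is due to [2, 6]. We phrase it with event probabilities as in [2], which avoids the submartingale used in [6, 13]. The fact that an edge of LP cost at least $\frac12$ pays for itself is used in [8, 13], and the factor 2 for all-positive triangles is familiar from CC. Edge-dependent factors appear, for example, in [7], and [10] is an earlier triangle-by-triangle study of where the factor 2.5 arises in CC.

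## 2 Preliminaries

An instance of CCC consists of a finite set $L$ of colors, a symbol $\gamma\notin L$, a complete graph $G=(V,E)$, and a map $\phi\colon E\to L\cup\{\gamma\}$. We call an edge $uv$ *colored* if $\phi(uv)\in L$ and *negative* if $\phi(uv)=\gamma$.

A solution partitions $V$ into clusters and gives each cluster a color from $L$. A colored edge agrees with the solution if its endpoints share a cluster of the edge's color. A negative edge agrees if its endpoints lie in different clusters. Let $d(uv)=0$ if $uv$ agrees and $d(uv)=1$ otherwise. The goal is to minimize $\sum_{uv\in E}d(uv)$.

The relaxation used in [4, 13] has variables $x_v^c\in[0,1]$ and $x_{uv}^c=x_{vu}^c\in[0,1]$ for $v\in V$, $uv\in E$ and $c\in L$. The LP cost of an edge is

$$
lp(uv):=\begin{cases}x_{uv}^{\phi(uv)} & \text{if } \phi(uv)\in L,\\ \sum_{c\in L}(1-x_{uv}^c) & \text{if } \phi(uv)=\gamma.\end{cases}
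$$

The program **[CCC-LP]** minimizes $\sum_{uv\in E}lp(uv)$ subject to the following constraints, for all colors $c$ and distinct vertices $u,v,w$:

$$x_{uv}^c\ge x_u^c, \tag{1}$$

$$x_{uv}^c+x_{vw}^c\ge x_{uw}^c, \tag{2}$$

$$\sum_{c'\in L}(1-x_v^{c'})=1. \tag{3}$$

Given a clustering, set $x_v^c=0$ when the cluster of $v$ has color $c$, set $x_{uv}^c=0$ when $u$ and $v$ share a cluster of color $c$, and set all other variables to 1. This point is feasible and has $lp(uv)=d(uv)$ on every edge. Hence the LP optimum is at most the CCC optimum.

The terms in (3) are nonnegative, so

$$x_v^{c'}\ge 1-x_v^c\qquad\text{whenever } c'\ne c. \tag{4}$$

## 3 The LP-based Approximation Algorithm

The LP-Clustering algorithm of Xiu et al. [13] rounds a solution $x$ of [CCC-LP] in two phases.

**Phase 1 (Partitioning).** For each $c\in L$, let $S_c=\{v\in V: x_v^c<\frac12\}$. These sets are disjoint by (4).

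**Phase 2 (Clustering).** Each vertex outside $\bigcup_c S_c$ becomes a singleton cluster of arbitrary color. Then, for each $c\in L$, the following *round* is repeated until all of $S_c$ is clustered.

1. Choose a *pivot* $w$ uniformly among the unclustered vertices of $S_c$, and open a cluster $\{w\}$ of color $c$.
2. Every other unclustered $u\in S_c$ joins this cluster independently with probability $1-x_{uw}^c$.

We prove Theorem 3.1 of [13] in a slightly sharper form.

**Theorem 3.1.** *For every feasible solution $x$ of* [CCC-LP], *the output of LP-Clustering satisfies*

$$
\mathbb E\Big[\sum_{uv\in E}d(uv)\Big]\le \frac52\sum_{uv\text{ colored}}lp(uv)+2\sum_{uv\text{ negative}}lp(uv).
$$

*In particular, when $x$ is optimal, LP-Clustering is a 2.5-approximation for CCC.*

## 4 Performance Analysis

### 4.1 Overview

Put $\alpha(uv)=\frac52$ for colored edges and $\alpha(uv)=2$ for negative edges. Define the *surplus* of an edge by

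$$\sigma(uv):=\alpha(uv)\,lp(uv)-\mathbb E[d(uv)].$$

We must show that the total surplus is nonnegative. We reduce this claim first to one set $S_c$ and then to one triangle.

Let $E_c$ be the set of edges with both endpoints in $S_c$, and consider an edge $uv$ that lies in no $E_c$. Its endpoints end up in different clusters, so $d(uv)=0$ if it is negative. If it has color $c$, then one endpoint, say $u$, is outside $S_c$, and (1) gives $lp(uv)\ge x_u^c\ge\frac12$. Either way $\sigma(uv)\ge0$. This proves the first reduction.

**Lemma 4.1.** *Theorem 3.1 holds if $\sum_{uv\in E_c}\sigma(uv)\ge0$ for every $c\in L$.*

### 4.2 Analysis within a Color Class

Fix $c\in L$. A colored edge of $E_c$ is *positive* if its color is $c$ and *neutral* otherwise. An edge of $E_c$ is *settled* in the first round that clusters at least one of its endpoints. That round determines whether the edge agrees.

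For $w\in T\subseteq S_c$, consider the event that $w$ becomes the pivot while all of $T$ is still unclustered. Let $U_t$ be the unclustered part of $S_c$ at the start of round $t$. A vertex is the pivot at most once, so the event has probability

$$\pi_T:=\sum_t\ \sum_{U\supseteq T}\frac{\Pr[U_t=U]}{|U|},$$

which is the same for all $w\in T$.

Suppose that $w$ is the pivot of a round that starts with $u$ and $v$ unclustered. Let $r(uv\mid w)$ be the probability that this round settles $uv$, and let $d(uv\mid w)$ be the probability that it settles $uv$ as a disagreement. Neither depends on earlier rounds. Every edge is settled exactly once, so summing over the pivot that settles it gives

$$
1=\sum_{w\in S_c}\pi_{\{u,v,w\}}\,r(uv\mid w),\qquad 
\mathbb E[d(uv)]=\sum_{w\in S_c}\pi_{\{u,v,w\}}\,d(uv\mid w).
$$

Consequently,

$$
\sigma(uv)=\sum_{w\in S_c}\pi_{\{u,v,w\}}\Big(\alpha(uv)\,lp(uv)\,r(uv\mid w)-d(uv\mid w)\Big). \tag{5}
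$$

If $uv$ is neutral, then (1) and (4) give, for every vertex $z\ne u$,

$$
lp(uv)\ \ge\ x_u^{\phi(uv)}\ \ge\ 1-x_u^c\ \ge\ \max\{\tfrac12,\ 1-x_{uz}^c\}. \tag{6}
$$

The same holds with $u$ and $v$ exchanged.

The terms of (5) with $w\in\{u,v\}$ are nonnegative. Indeed, there $r(uv\mid w)=1$, while $d(uv\mid w)$ equals $x_{uv}^c$, $1$ or $1-x_{uv}^c$ for a positive, neutral or negative edge, respectively. In each case it is at most $2\,lp(uv)$.

We group the remaining terms by triangles. Given three distinct vertices of $S_c$, number the edges between them $1,2,3$. For edge $i=uv$ with opposite vertex $w$, write

$$
x_i=x_{uv}^c,\quad y_i=1-x_i,\quad \ell_i=lp(uv),\quad r_i=r(uv\mid w),\quad d_i=d(uv\mid w).
$$

Let $D_{\rm col}$ and $W_{\rm col}$ be the sums of $d_i$ and of $r_i\ell_i$, respectively, over the colored edges of the triangle. Define $D_{\rm neg}$ and $W_{\rm neg}$ likewise over its negative edges. When (5) is summed over $E_c$, a triangle $T$ contributes

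$$\pi_T\big(\tfrac52W_{\rm col}+2W_{\rm neg}-D_{\rm col}-D_{\rm neg}\big).$$

This proves the second reduction.

**Lemma 4.2.** *If every triangle in $S_c$ satisfies $D_{\rm col}+D_{\rm neg}\le\frac52W_{\rm col}+2W_{\rm neg}$, then $\sum_{uv\in E_c}\sigma(uv)\ge0$.*

The required inequality is the sum of the following two.

**Lemma 4.3.** *Every triangle in $S_c$ satisfies*

$$
\text{(a)}\quad D_{\rm col}\le 2W_{\rm col}+W_{\rm neg},\qquad\qquad
\text{(b)}\quad D_{\rm neg}\le \tfrac12W_{\rm col}+W_{\rm neg}.
$$

*Proof.* Throughout, $\{i,j,k\}=\{1,2,3\}$. The endpoints of edge $i$ join the opposite pivot independently, with probabilities $y_j$ and $y_k$. Hence

$$
r_i=1-x_jx_k,\qquad \max\{y_j,y_k\}\le r_i\le y_j+y_k,\qquad d_i\le r_i.
$$

The definitions and (6) give the following table.

| Edge $i$ | $d_i$ | $\ell_i$ |
|---|---|---|
| positive | $x_j+x_k-2x_jx_k$ | $=x_i$ |
| neutral | $r_i$ | $\ge\max\{\frac12,y_1,y_2,y_3\}$ |
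| negative | $y_jy_k$ | $\ge y_i$ |

**Proof of (a).** Let $s_i=2r_i\ell_i-d_i$ for a colored edge and $s_i=r_i\ell_i$ for a negative edge. We must show that $s_1+s_2+s_3\ge0$.

Since $d_i\le r_i$, only a positive edge with $x_i<\frac12$ can have $s_i<0$, so assume that there is such an edge. Let edge 1 be a positive edge with the smallest $x_i$, and put

$$h:=1-2x_1=2y_1-1,\qquad\text{so that}\quad 0<h\le y_1.$$

Every edge $j$ that is not positive satisfies $s_j\ge hy_j$. Indeed, $r_j\ge y_1$, so

$$
\begin{aligned}
s_j&\ge y_1y_j\ge hy_j &&\text{if $j$ is negative},\\
s_j&\ge(2\ell_j-1)y_1\ge 2\ell_jy_1-\ell_j=h\ell_j\ge hy_j &&\text{if $j$ is neutral}.
\end{aligned}
$$

It remains to see that these amounts cover the deficit of the positive edges. For a positive edge, the table gives

$$s_i=2x_i-x_j-x_k+2(1-x_i)x_jx_k.$$

- If only edge 1 is positive, then $s_1\ge(2x_1-1)r_1\ge-hy_2-hy_3$.
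- If exactly two edges are positive, say 1 and 2, then $x_3\le x_1+x_2\le 2x_2$ by (2). Therefore
$$s_1+s_2=(x_1+x_2-x_3)-hx_3(1-2x_2)\ \ge\ -hx_3y_3\ \ge\ -hy_3.$$
- If all three edges are positive, the terms $2x_i-x_j-x_k$ sum to zero and the other terms are nonnegative.

**Proof of (b).** If no edge is negative, there is nothing to prove. If distinct edges $i$ and $j$ are both negative, then $d_i=y_jy_k\le \ell_jr_j$. So with two or three negative edges, we charge each to the next in cyclic order and get $D_{\rm neg}\le W_{\rm neg}$.

Now let edge 3 be the only negative edge. Then $\ell_1\ge y_2-y_3$: this is (2) if edge 1 is positive, and it follows from the table if edge 1 is neutral. Likewise $\ell_2\ge y_1-y_3$. Using $r_1\ge y_2$, $r_2\ge y_1$ and $2r_3\ge y_1+y_2$, we conclude that

$$
\begin{aligned}
W_{\rm col}+2W_{\rm neg}
&\ge y_2(y_2-y_3)+y_1(y_1-y_3)+(y_1+y_2)y_3\\
&=y_1^2+y_2^2\ \ge\ 2y_1y_2=2D_{\rm neg}. \qquad\blacksquare
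\end{aligned}
$$

Adding (a) and (b) verifies the hypothesis of Lemma 4.2 for every color. Theorem 3.1 now follows from Lemma 4.1.

**Remark.** Take two positive edges with $x_1=x_2=\frac12$ and a negative edge with $x_3=1$ and $\ell_3=0$. Then $W_{\rm col}=\frac12$, $W_{\rm neg}=0$, $D_{\rm col}=1$ and $D_{\rm neg}=\frac14$. Both (a) and (b) are equalities on this triangle, which explains why splitting the inequality loses nothing in the ratio.

## 5 Conclusion

We have given a short proof that LP-Clustering is a 2.5-approximation for CCC. On each triangle, the LP cost of the colored edges is used twice to pay for disagreements on colored edges, and half as much again as that cost pays for disagreements on negative edges. The LP cost of the negative edges is used once for each purpose. Taking $|L|=1$ also gives a short proof of the 2.5-approximation of Ailon et al. [2] for unweighted CC.

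## References

[1] Fateme Abbasi, Hyung-Chan An, Jarosław Byrka, Changyeol Lee, and Yongho Shin. Chromatic correlation clustering via cluster LP. arXiv preprint, 2025.

[2] Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), Article 23, 2008.

[3] Nir Ailon, Moses Charikar, and Alantha Newman. Proofs of conjectures in "Aggregating inconsistent information: ranking and clustering". Technical Report TR-719-05, Princeton University, 2005.

[4] Yael Anava, Noa Avigdor-Elgrabli, and Iftah Gamzu. Improved theoretical and practical guarantees for chromatic correlation clustering. In *WWW*, pages 55–65, 2015.

[5] Francesco Bonchi, Aristides Gionis, Francesco Gullo, and Antti Ukkonen. Chromatic correlation clustering. In *KDD*, pages 1321–1329, 2012.

[6] Shuchi Chawla, Konstantin Makarychev, Tselil Schramm, and Grigory Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In *STOC*, pages 219–228, 2015.

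[7] Vincent Cohen-Addad, Euiwoong Lee, Shi Li, and Alantha Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. In *FOCS*, pages 1082–1104, 2023.

[8] Chenglin Fan, Dahoon Lee, and Euiwoong Lee. Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering. In *NeurIPS*, 2025. arXiv:2505.21939.

[9] Nicolas Klodt, Lars Seifert, Arthur Zahn, Katrin Casel, Davis Issac, and Tobias Friedrich. A color-blind 3-approximation for chromatic correlation clustering and improved heuristics. In *KDD*, pages 882–891, 2021.

[10] Vincent Cohen-Addad, Euiwoong Lee, and Alantha Newman. Correlation clustering with Sherali-Adams. In *FOCS*, pages 651–661, 2022.

[11] Dahoon Lee, Chenglin Fan, and Euiwoong Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417, 2025.

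[12] Ibne Farabi Shihab, Sanjeda Akter, and Anuj Sharma. Why colors make clustering harder: global integrality gaps, the price of fairness, and color-coupled algorithms in chromatic correlation clustering. arXiv:2604.15738, 2026.

[13] Qing Xiu, Kai Han, Jing Tang, Shuang Cui, and He Huang. Chromatic correlation clustering, revisited. In *NeurIPS*, 2022.
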